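\documentclass[12pt]{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ach}{\mathrm{arccosh}_{+}}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[Eigenvalue condensation in the sinc matrix]{Eigenvalue condensation in the sinc Euclidean random matrix and the Cheeger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting eigenvalue distribution of the sinc matrix of $N$ independent points in a three-dimensional cloud of size $L$, at fixed $b = N/(k_0 L)^2$, for any bounded density profile with sufficient decay. The distribution has a gap at zero when $b$ is below a critical value $b_c$, and a point mass at zero when $b > b_c$. We give geometric formulas for $b_c$ and for this mass. For a uniform convex cloud, $b_c$ is determined by the Cheeger constant of the cloud. For an isotropic Gaussian cloud, $b_c \simeq 4.673$. For log-concave profiles the condensed eigenvalues are exponentially small in $k_0 L$. If the profile is also spherically symmetric, we find the exact exponent at every fixed quantile of the spectrum.
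\end{abstract}

\section{Introduction}
\label{secintro}

A Euclidean random matrix is obtained by evaluating a fixed function at all pairs of randomly placed points \cite{mezard99}. The basic example in the theory of cooperative emission by atoms at positions $\mathbf{r}_1, \ldots, \mathbf{r}_N$ is the sinc matrix
\begin{eqnarray}
S_{ij} = \frac{\sin(k_0 |\mathbf{r}_i - \mathbf{r}_j|)}{k_0 |\mathbf{r}_i - \mathbf{r}_j|}, \qquad S_{ii} = 1.
\label{sinc}
\end{eqnarray}
In the scalar model, an excitation with amplitudes $v_j$ radiates a power proportional to $\langle v, \hat S v \rangle$. The eigenvalues of $\hat S$ are therefore collective emission rates, and eigenvectors with vanishing eigenvalues are dark modes. For a cloud of size $L \gg 1/k_0$ the relevant parameter is $b = N/(k_0 L)^2$, which is proportional to the resonant optical thickness.

Akkermans, Gero and Kaiser \cite{akker08} observed numerically that vanishing rates proliferate as $b$ grows, and described this as a crossover. Skipetrov and Goetschy \cite{skipetrov11} approximated the spectrum in a cube by the Marchenko-Pastur law with parameter $\beta = 2.8 b$. They found good agreement with simulations for $\beta < 1$ and left the regime $\beta > 1$ open. Viggiano {\it et al.} computed low moments for a Gaussian cloud and listed the limiting distribution as an open problem \cite{viggiano23}. They later gave numerical evidence for a true phase transition at $b \approx 4.7$, where the lower edge of the spectrum reaches zero and eigenvalues begin to accumulate there \cite{viggiano24}. The rigorous results known to us \cite{koltchinskii00,bordenave08,angelone26} apply to $\hat S$ when $N \to \infty$ at fixed $k_0 L$, a limit in which the transition is not visible.

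The purpose of this paper is to prove that the transition exists, to locate it, and to describe the spectrum on both sides. The mechanism is geometric. The number of channels into which a region can radiate is proportional to the mean area of its shadow, a rule familiar in antenna theory \cite{gustafsson24}. If some part of the cloud holds more atoms than it has channels, the excess must be dark. We show that, to leading order in $N$, there is no other source of dark modes. The part with the largest excess is in general not the whole cloud. For a uniform convex cloud, the first part to saturate has the smallest ratio of surface to volume, which leads to the Cheeger problem.

Several ingredients have precedents. The X-ray transform appears as a high-frequency symbol in scattering theory \cite{bulger12}. Removing one point at a time is the classical approach to sums of rank-one matrices \cite{marchenko67}, and $L^p$ bounds were combined with concentration inequalities to close a self-consistent equation in \cite{black25}. For matrices with independent entries, a mass at zero is related to a Hall-type condition on the variances \cite{kruger21}. The Cheeger set of a convex body is known to be convex \cite{alter09}. That result does not suffice here, because a non-convex set can have a much smaller shadow than its surface area suggests.

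\section{Summary of main results}
\label{sum}

We write $\mathbf{r}_j = L y_j$, where $y_1, \ldots, y_N \in \mathbb{R}^3$ are independent and have a fixed probability density $f$ such that
\begin{eqnarray}
f(y) \leq C (1 + |y|)^{-4}.
\label{decay}
\end{eqnarray}
We fix $b > 0$, put $k = k_0 L = \sqrt{N/b}$, and let $N \to \infty$. These assumptions hold throughout. The eigenvalues of $\hat S$ are $\lambda_1 \leq \ldots \leq \lambda_N$, with orthonormal eigenvectors $e_1, \ldots, e_N$. All sets are Borel, and $f(E) = \int_E f$. `With high probability' means with probability tending to one. The positive constants $C$ and $c$ do not depend on $N$.

Let $\sigma$ be the uniform probability measure on the unit sphere. We describe a line by a direction $\omega$ and a point $x \in \omega^{\perp}$, and give the set of lines the measure $\rmd \Lambda = \pi^{-1} \rmd \sigma(\omega)\, \rmd^2 x$. Define
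\begin{eqnarray}
Xg(y, \omega) = \pi \int_{-\infty}^{\infty} g(y + s \omega)\, \rmd s,
\qquad
\A(E) = \Lambda \{ X 1_E > 0 \}.
\label{xray}
\end{eqnarray}
The X-ray transform $Xg$ depends only on the line through $y$ with direction $\omega$. The mean area of the shadow of $E$ is $\pi \A(E)$, and $k^2 \A(E)$ plays the role of the number of channels. For a convex body $K$, Cauchy's formula gives $\A(K) = |\partial K|/4\pi$.

Our first result gives the limiting distribution at every $b$.

\begin{theorem}
\label{thlaw}
For every $\eta > 0$ the equation
\begin{eqnarray}
\frac{1}{m(y)} = \eta + \int \frac{\rmd \sigma(\omega)}{1 + b X(f m)(y, \omega)}
\label{dyson}
\end{eqnarray}
has a unique positive measurable solution $m_{\eta}$. There are probability measures $\mu_y$ on $[0, \infty)$ such that $m_{\eta}(y) = \int (\lambda + \eta)^{-1} \rmd \mu_y(\lambda)$. For every set $E$,
\begin{eqnarray}
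\frac{1}{N} \sum_{n=1}^{N} \sum_{j:\, y_j \in E} |e_n(j)|^2\, \delta_{\lambda_n}
\longrightarrow \int_E \mu_y\, f(y)\, \rmd y
\label{local}
\end{eqnarray}
weakly in probability. In particular, the eigenvalue distribution of $\hat S$ converges to $\mu = \int \mu_y f(y)\, \rmd y$.
\end{theorem}

We call $\Delta = \mu(\{0\})$ the {\it dark fraction}, and $\Core = \{ y : f(y) \mu_y(\{0\}) > 0 \}$ the {\it dark core}. By \eref{local}, the core is the part of the cloud that carries the dark modes.

\begin{theorem}
\label{thtrans}
Let $b_c = \inf \{ \A(E)/f(E) : f(E) > 0 \}$. Then $0 < b_c < \infty$, and the following hold.

{\rm (i)} The dark fraction is
\begin{eqnarray}
\Delta = \max_E \left[ f(E) - \frac{\A(E)}{b} \right],
\label{dark}
\end{eqnarray}
and $\Core$ is the smallest maximizer up to null sets. Thus $\Delta > 0$ if and only if $b > b_c$.

{\rm (ii)} The support of $\mu$ is separated from zero if and only if $b < b_c$.
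\end{theorem}

The gap in (ii) is a property of $\mu$. It does not exclude $o(N)$ small eigenvalues, such as those produced by close pairs of points.

Gaussian clouds and uniform convex clouds have log-concave densities. For this class the optimization in \eref{dark} becomes a classical isoperimetric problem.

\begin{theorem}
\label{thconvex}
Let $f$ be log-concave.

{\rm (i)} For $b > b_c$ the dark core is a bounded convex set, up to a null set. With $K$ running over convex bodies,
\begin{eqnarray}
b_c = \inf_K \frac{|\partial K|}{4 \pi f(K)},
\qquad
\Delta = \sup_K \left[ f(K) - \frac{|\partial K|}{4 \pi b} \right]^{+}.
\label{convex}
\end{eqnarray}
If $f$ is uniform on a convex body $\Omega$, then $b_c = |\Omega| h(\Omega)/4\pi$, where $h(\Omega) = \inf_{E \subset \Omega} \mathrm{Per}(E)/|E|$ is the Cheeger constant.

{\rm (ii)} If $0 < \alpha < \Delta$, there is $c > 0$ such that $\lambda_{\lceil \alpha N \rceil} \leq \rme^{-c k}$ with high probability.
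\end{theorem}

For $\Delta < \alpha < 1$, theorem \ref{thlaw} shows that $\lambda_{\lceil \alpha N \rceil}$ stays bounded away from zero. A log-concave cloud therefore has no positive fraction of eigenvalues on an intermediate scale.

With spherical symmetry we can resolve the point mass at zero. Put $\ach\, x = \mathrm{arccosh} \max(x, 1)$.

\begin{theorem}
\label{thexp}
Let $f$ be log-concave and spherically symmetric, and let $P(r) = f(\{ |y| \leq r \})$. Then $b_c = \inf_{r > 0} r^2/P(r)$ and $\Delta = \max_{r \geq 0} [P(r) - r^2/b]$. For every $0 < \alpha < 1$, in probability,
\begin{eqnarray}
-\frac{\ln \lambda_{\lceil \alpha N \rceil}}{2k} \longrightarrow
\tau(\alpha) = \int_0^{\sqrt{b(1 - \alpha)}} \ach \frac{a}{P^{-1}(\alpha + a^2/b)}\, \rmd a.
\label{tau}
\end{eqnarray}
The exponent $\tau(\alpha)$ is positive exactly when $\alpha < \Delta$.
\end{theorem}

The four theorems are proved in sections \ref{seclaw}--\ref{secexp}. In \sref{appl} we apply them to the ball, the cube and the Gaussian cloud, to polarized dipoles, and to the reconstruction of waves from random samples.

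\section{General framework}
\label{secframe}

We will often use two identities that follow from Fubini's theorem and polar coordinates. For $g \geq 0$ and a function $H \geq 0$ on lines,
\begin{eqnarray}
\int g(y) \int H(y, \omega)\, \rmd \sigma\, \rmd y = \int H\, Xg\, \rmd \Lambda,
\label{fubini}
\\
\int Xg(y, \omega)\, \rmd \sigma = \frac12 \int \frac{g(x)}{|x - y|^2}\, \rmd x.
\label{riesz}
\end{eqnarray}
By \eref{decay}, $Xf$ is bounded.

The plane waves $\phi_y(\omega) = \rme^{\rmi k \omega \cdot y}$ are unit vectors in $L^2(\sigma)$, and $S_{ij} = \langle \phi_{y_i}, \phi_{y_j} \rangle$. Thus $\hat S = \Phi^* \Phi$, where $\Phi v = \sum_j v_j \phi_{y_j}$. This exact factorization replaces the approximate one used in \cite{skipetrov11}. For $g \in L^1 \cap L^2$ define the operator
\begin{eqnarray}
T[g] = k^2 \int g(y)\, \phi_y \phi_y^*\, \rmd y.
\end{eqnarray}
Its kernel is $k^2 \tilde g(k(\omega - \omega'))$, where $\tilde g(\xi) = \int g(y) \rme^{\rmi \xi \cdot y} \rmd y$.

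We need three estimates. First, $f \leq C (1 + |y|^2)^{-2}$, and the Fourier transform of $(1 + |y|^2)^{-2}$ is $\pi^2 \rme^{-|\xi|}$. Schur's test therefore gives $\| T[f] \| \leq C$, that is,
\begin{eqnarray}
N \int f(x) |\langle \phi_x, a \rangle|^2\, \rmd x \leq C \| a \|^2, \qquad a \in L^2(\sigma).
\label{ltwo}
\end{eqnarray}
Second, the Stein-Tomas theorem \cite{stein93} states, after rescaling, that
\begin{eqnarray}
\int |\langle \phi_x, a \rangle|^4\, \rmd x \leq C k^{-3} \| a \|^4.
\label{tomas}
\end{eqnarray}
Third, put $\| g \|_* = \| g \|_1 + \| g \|_2$. Since $|y|^{-2}$ is the sum of an integrable and a bounded function, the Hilbert-Schmidt norm obeys
\begin{eqnarray}
\| T[g] \|_{\mathrm{HS}}^2 \leq k^2 \int\!\!\int \frac{|g(x) g(y)|}{|x - y|^2}\, \rmd x\, \rmd y \leq C k^2 \| g \|_*^2.
\label{hs}
\end{eqnarray}

Let $\| \cdot \|_f$ be the norm of $L^2(f \rmd y)$, so that $\| f h \|_* \leq C \| h \|_f$. For $g \geq 0$ put
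\begin{eqnarray}
U_k[g](y) = \langle \phi_y, (1 + T[g])^{-1} \phi_y \rangle,
\qquad
U[g](y) = \int \frac{\rmd \sigma(\omega)}{1 + Xg(y, \omega)}.
\end{eqnarray}

\begin{lemma}
\label{lemsymbol}
For nonnegative $g, g' \in L^1 \cap L^2$ we have $\| U_k[g] - U_k[g'] \|_f \leq C \| g - g' \|_*$. Moreover, $\| U_k[g] - U[g] \|_f \to 0$ as $k \to \infty$.
\end{lemma}

\begin{pf}
The difference $D$ of the two resolvents satisfies $\| D \|_{\mathrm{HS}} \leq \| T[g - g'] \|_{\mathrm{HS}}$. For any $h$, \eref{hs} gives
\begin{eqnarray*}
\left| \int f h\, \langle \phi_y, D \phi_y \rangle\, \rmd y \right| = k^{-2} |\mathrm{Tr}\, T[f h] D| \leq C \| h \|_f \| g - g' \|_*.
\end{eqnarray*}
The first claim follows by duality.

For the second, let $g$ first be smooth with compact support. Fix $y$ and translate it to the origin, so that $\phi_y = 1$. The kernel of $T[g]$ concentrates on $|\omega - \omega'| = O(1/k)$, and
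\begin{eqnarray*}
k^2 \int \tilde g(k(\omega - \omega'))\, \rmd \sigma(\omega') \to \frac{1}{4\pi} \int_{\omega^{\perp}} \tilde g = Xg(0, \omega).
\end{eqnarray*}
Hence $T[g] a \to Xg(0, \cdot)\, a$ uniformly for continuous $a$. The operators $T[g]$ are nonnegative and uniformly bounded, so they and their resolvents converge strongly. Thus $U_k[g] \to U[g]$ pointwise, and so in $L^2(f \rmd y)$.

A general $g$ can be approximated in $\| \cdot \|_*$ by smooth ones. The first claim controls the resulting error in $U_k$. For $U$, \eref{riesz} gives $\| U[g] - U[g'] \|_f^2 \leq \int f |U[g] - U[g']| \leq C \| g - g' \|_1$.
\end{pf}

\section{Eigenvalue distribution of the sinc matrix}
\label{seclaw}

In this section we prove theorem \ref{thlaw}.

\subsection{Solution of the limiting equation}
\label{seciter}

Put $m^{(0)} = 0$ and
\begin{eqnarray}
m^{(n+1)} = \left( \eta + U[b f m^{(n)}] \right)^{-1}.
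\label{iter}
\end{eqnarray}
For $\eta > 0$ this sequence increases to a solution $m_{\eta}$ of \eref{dyson}.

Every positive solution lies between $1/(1 + \eta)$ and $1/\eta$. Let $m$ and $m'$ be two solutions, and suppose that $t = \sup m/m' > 1$. With $U' = U[b f m'] \leq 1$ we have $U[b f m] \geq U'/t$, so
\begin{eqnarray*}
\frac{m}{m'} \leq t\, \frac{\eta + U'}{t \eta + U'} \leq t\, \frac{\eta + 1}{t \eta + 1} < t.
\end{eqnarray*}
This contradicts the definition of $t$ and proves uniqueness.

Recall that a function of $\eta$ has the form $\int (\lambda + \eta)^{-1} \rmd \nu(\lambda)$, with $\nu$ a probability measure on $[c, \infty)$, exactly when it has the following properties. It is holomorphic off $(-\infty, -c]$, it is real on $(-c, \infty)$, it maps the upper half-plane into the lower one, and it is asymptotic to $1/\eta$ at $\rmi \infty$. The iteration \eref{iter} produces such functions, for every $y$, as long as
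\begin{eqnarray}
\eta + U[b f m^{(n)}] > 0 \qquad \mbox{for all real } \eta > -c.
\label{positive}
\end{eqnarray}
Indeed, $X(f m^{(n)})$ is then the transform of a positive measure of bounded mass, so $U[b f m^{(n)}]$ has nonnegative imaginary part in the upper half-plane and tends to $1$ at $\rmi \infty$.

Condition \eref{positive} always holds with $c = 0$. By Helly's theorem, $m_{\eta}(y)$ is the transform of a measure $\mu_y$ on $[0, \infty)$. Its mass is one because $m_{\eta} \geq 1/(1 + \eta)$. If \eref{positive} holds for all $n$ and $y$ with some $c > 0$, every $\mu_y$ is supported in $[c, \infty)$.

\subsection{Convergence}

Fix $\eta > 0$ and write $\phi_j = \phi_{y_j}$. Let $Q = (1 + \eta^{-1} \sum_j \phi_j \phi_j^*)^{-1}$. Let $Q'$ be the same operator without the term $j = N$, and put $u(y) = \langle \phi_y, Q' \phi_y \rangle$. The Schur complement and rank-one formulas give
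\begin{eqnarray}
(\hat S + \eta)^{-1}_{NN} = \frac{1}{\eta + u(y_N)},
\qquad
Q = Q' - \frac{Q' \phi_N \phi_N^* Q'}{\eta + u(y_N)}.
\label{cavity}
\end{eqnarray}
Removing a point $j < N$ changes $u(y)$ by at most $\eta^{-1} |\langle \phi_j, a \rangle|^2$, where $\| a \| \leq 1$ and $a$ is independent of $y_j$. The Efron-Stein inequality bounds the variance by the sum of the mean squares of these changes. By \eref{tomas},
\begin{eqnarray}
\sup_y \mathrm{var}\, u(y) \leq C \eta^{-2} N k^{-3} = O(k^{-1}).
\label{variance}
\end{eqnarray}

Put $\bar m = 1/(\eta + \Ex u)$, $T = T[b f \bar m]$ and $\bar Q = (1 + T)^{-1}$. We take the expectation of the identity $Q - \bar Q = \bar Q (T - \eta^{-1} \sum_j \phi_j \phi_j^*) Q$ and use \eref{cavity} for each term of the sum. In the term $\bar Q T Q$ we may replace $Q$ by $Q'$, since $\Ex \| (Q - Q') \phi_y \| = O(k^{-1})$ by \eref{ltwo}. This yields
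\begin{eqnarray*}
\fl \Ex u(y) - U_k[b f \bar m](y)
\\
\fl \quad = N\, \Ex \int f(x) \langle \phi_y, \bar Q \phi_x \rangle \left[ \bar m(x) - \frac{1}{\eta + u(x)} \right] \langle \phi_x, Q' \phi_y \rangle\, \rmd x + O(k^{-1}).
\end{eqnarray*}
Apply the Cauchy-Schwarz inequality, grouping the square bracket with the deterministic factor $\langle \phi_y, \bar Q \phi_x \rangle$. By \eref{ltwo} and \eref{variance}, the right-hand side is $O(k^{-1/2})$ uniformly in $y$. Hence
\begin{eqnarray*}
1/\bar m = \eta + U_k[b f \bar m] + O(k^{-1/2}).
\end{eqnarray*}
Subtracting \eref{dyson} and using lemma \ref{lemsymbol}, we obtain
\begin{eqnarray*}
\| \bar m - m_{\eta} \|_f \leq C \eta^{-2} \| \bar m - m_{\eta} \|_f + o(1),
\end{eqnarray*}
with $C$ independent of $\eta$. For large $\eta$ it follows that $\| \bar m - m_{\eta} \|_f \to 0$, and therefore
\begin{eqnarray}
\Ex \left| (\hat S + \eta)^{-1}_{NN} - m_{\eta}(y_N) \right| \to 0.
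\label{entry}
\end{eqnarray}
Both terms in \eref{entry} are holomorphic for $\mathrm{Re}\, \eta > 0$ and bounded by $1/\mathrm{Re}\, \eta$. Vitali's theorem, applied along almost surely convergent subsequences, extends \eref{entry} to all $\eta > 0$. By exchangeability and the law of large numbers, the Stieltjes transforms and the total masses in \eref{local} converge in probability. This proves theorem \ref{thlaw}.

\subsection{Comparison with the Marchenko-Pastur law}

Put $A_n(y) = \int (b Xf)^n \rmd \sigma$ and $\zeta = \eta + 1$. Expanding \eref{dyson} gives $m_{\eta} = \zeta^{-1} + A_1 \zeta^{-3} - A_2 \zeta^{-4} + O(\zeta^{-5})$. So $\mu$ has mean $1$, variance $\beta = \int f A_1$ and third central moment $\int f A_2$. By \eref{riesz}, for the cube $\beta$ is the parameter of \cite{skipetrov11}.

The Marchenko-Pastur law with variance $\beta$ has third central moment $\beta^2$. By Jensen's inequality, $\int f A_2 > \beta^2$ unless $Xf$ is constant almost everywhere for $f \rmd y\, \rmd \sigma$. For the cube, the ball and the Gaussian cloud, that law is therefore not exact at any $b > 0$.

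\section{Eigenvalue distribution near zero}
\label{seczero}

In this section we prove theorem \ref{thtrans}. By \eref{fubini}, $f(E) = \int X(f 1_E)\, \rmd \Lambda \leq \A(E) \sup Xf$, so $b_c > 0$. Taking for $E$ a large ball shows that $b_c < \infty$.

Multiply \eref{dyson} by $b f m_{\eta}$ and integrate over $E$. This gives
\begin{eqnarray}
b \int_E f (1 - \eta m_{\eta}) = \int \frac{b X(f m_{\eta} 1_E)}{1 + b X(f m_{\eta})}\, \rmd \Lambda \leq \A(E).
\label{balance}
\end{eqnarray}

\subsection{The point mass}

As $\eta \downarrow 0$, $\eta m_{\eta}(y)$ decreases to $\theta(y) = \mu_y(\{0\})$. From \eref{balance},
\begin{eqnarray}
f(E) - \A(E)/b \leq \int_E f \theta \leq \int f \theta = \Delta.
\label{easy}
\end{eqnarray}
Now take $E = \Core$, and multiply the numerator and the denominator in \eref{balance} by $\eta$. Both tend to $b X(f \theta)$, which is positive on every line with $X 1_{\Core} > 0$. Fatou's lemma gives $\A(\Core) \leq b \int_{\Core} f (1 - \theta) = b f(\Core) - b \Delta$. So $\Core$ attains equality in \eref{easy}. Any other maximizer $E$ satisfies $\int_E f \theta = \int f \theta$, and hence contains $\Core$ up to a null set. This proves (i).

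\subsection{The gap}

Put $M_{\eta} = \int f m_{\eta}$. Jensen's inequality in \eref{dyson}, together with \eref{riesz}, gives for any $\epsilon > 0$
\begin{eqnarray*}
m_{\eta}(y) \leq 1 + \frac{b}{2} \int \frac{f(x) m_{\eta}(x)}{|x - y|^2}\, \rmd x
\leq 1 + C \epsilon \sup m_{\eta} + C \epsilon^{-2} M_{\eta}.
\end{eqnarray*}
Choosing $\epsilon$ small, we obtain, uniformly in $\eta$,
\begin{eqnarray}
\sup m_{\eta} \leq C (1 + M_{\eta}).
\label{sup}
\end{eqnarray}

Suppose that $\mu$ has a gap at zero. Then $M_{\eta}$ is bounded, so $b X(f m_{\eta}) \leq C$ by \eref{sup}. Letting $\eta \downarrow 0$ in \eref{balance} gives $b f(E) \leq \A(E)\, C/(1 + C)$ for all $E$. Hence $b < b_c$.

Conversely, let $b < b_c$. We first show that $M_{\eta}$ stays bounded. If it does not, then by \eref{sup} the functions $m_{\eta}/M_{\eta}$ converge weak-$*$ in $L^{\infty}$ along a sequence $\eta \downarrow 0$. Let $g$ be the corresponding limit of $g_{\eta} = f m_{\eta}/M_{\eta}$, and put $E = \{ g > 0 \}$. Then $\int g = 1$, so $f(E) > 0$. Also $\int_{E^c} g_{\eta} \to 0$, so $X(g_{\eta} 1_{E^c}) \to 0$ in $L^1(\Lambda)$. By \eref{fubini} and \eref{riesz},
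\begin{eqnarray*}
\int |X g_{\eta} - X g|^2\, \rmd \Lambda = \frac12 \int (g_{\eta} - g)(y) \int \frac{(g_{\eta} - g)(x)}{|x - y|^2}\, \rmd x\, \rmd y \to 0,
\end{eqnarray*}
because the inner integral tends to zero boundedly and $|g_{\eta} - g| \leq C f$. Along a further subsequence, the integrand in \eref{balance} therefore tends to $1$ on almost every line with $X 1_E > 0$. Fatou's lemma gives $\A(E) \leq b f(E)$, which contradicts $b < b_c$.

Thus, whenever $b < b_c$, the function $m_{\eta}$ increases to a bounded solution of \eref{dyson} with $\eta = 0$. Let $m'$ be this solution for some $b' \in (b, b_c)$, and put $m^* = (b'/b) m'$. Then
\begin{eqnarray*}
U[b f m^*] = \frac{b'}{b\, m^*} \geq \frac{1}{m^*} + c,
\qquad c = \frac{b'/b - 1}{\sup m^*} > 0.
\end{eqnarray*}
For $\eta > -c$, the bound $0 \leq m^{(n)} \leq m^*$ implies $\eta + U[b f m^{(n)}] > 1/m^*$, and hence $0 \leq m^{(n+1)} \leq m^*$. So \eref{positive} holds for all $n$. By \sref{seciter}, $\mu$ is supported in $[c, \infty)$. This proves (ii).

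\section{Dark modes of log-concave clouds}
\label{secconvex}

In this section we prove theorem \ref{thconvex}. Log-concave densities are bounded and have exponential tails, so they satisfy \eref{decay}.

\subsection{Convexity of the dark core}

The term $1$ in the denominator of \eref{dyson} obstructs a direct convexity argument. We use instead an auxiliary iteration, in the spirit of matrix scaling \cite{sinkhorn64}, that preserves log-concavity.

\begin{lemma}
\label{lemconvex}
Let $g$ be positive, bounded and log-concave on a bounded open convex set $\Omega$. The supremum of $g(E) - \A(E)$ over all $E \subset \Omega$ equals the supremum over convex $E \subset \Omega$.
\end{lemma}

\begin{pf}
Fix $\epsilon > 0$. For bounded positive log-concave $w$ on $\Omega$, extended by zero, define on $\Omega$
\begin{eqnarray*}
\Psi(w) = \left( g \Big/ \int \frac{\rmd \sigma}{Xw} \right)^{1/(1 + \epsilon)}.
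\end{eqnarray*}
Marginals of log-concave functions are log-concave \cite{prekopa73}, so $1/Xw(y, \omega)$ is log-convex in $y$. By H\"{o}lder's inequality, so is its integral over $\omega$. Thus $\Psi(w)$ is log-concave. The map $\Psi$ is also order preserving.

A large constant $w_0$ satisfies $\Psi(w_0) \leq (C w_0)^{1/(1 + \epsilon)} \leq w_0$. The iterates $w_{n+1} = \Psi(w_n)$ therefore decrease to a log-concave function $w$. By \eref{fubini},
\begin{eqnarray*}
\int_{\Omega} g\, w_{n+1}^{-\epsilon} = \int_{X 1_{\Omega} > 0} \frac{X w_{n+1}}{X w_n}\, \rmd \Lambda \leq \A(\Omega).
\end{eqnarray*}
So $w$ is positive almost everywhere in $\Omega$, and hence everywhere in $\Omega$. Monotone convergence gives $w = \Psi(w)$. For $E \subset \Omega$ it follows that
\begin{eqnarray}
\int_E g\, w^{-\epsilon} = \int_{X 1_{\Omega} > 0} \frac{X(w 1_E)}{Xw}\, \rmd \Lambda \leq \A(E).
\label{flow}
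\end{eqnarray}
In particular, $g(E) - \A(E) \leq D$, where $D = \int_{\Omega} g (1 - w^{-\epsilon})^{+}$.

We show that one of the convex sets $K_t = \{ \epsilon \ln w > t \}$ nearly attains $D$. Let $\delta > 0$ and consider a line through a point of $K_{t + \delta}$. On each side of that point, compare $w$ with the exponential that agrees with it there and at the end of $K_t$. By log-concavity, $w$ lies above this exponential inside $K_t$ and below it outside. Hence at most a fraction $\rme^{-\delta/\epsilon}$ of $Xw$ comes from outside $K_t$, and \eref{flow} gives
\begin{eqnarray*}
\int_{K_t} g\, w^{-\epsilon} \geq (1 - \rme^{-\delta/\epsilon})\, \A(K_{t + \delta}).
\end{eqnarray*}
Take $\delta = p^{-2}$ and $\epsilon = p^{-3}$, with $p$ a large integer. For some $t \in \{ 0, \delta, \ldots, (p - 1) \delta \}$ we have $g(K_t \setminus K_{t + \delta}) \leq g(\Omega)/p$. Outside $K_t$ we have $1 - w^{-\epsilon} \leq t \leq 1/p$. Therefore
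\begin{eqnarray*}
D \leq g(K_{t + \delta}) - \A(K_{t + \delta}) + 2 g(\Omega)/p + \rme^{-p} \A(\Omega).
\end{eqnarray*}
Letting $p \to \infty$ proves the lemma.
\end{pf}

Apply the lemma to $g = b f$ on the interior of $\{ f > 0 \}$ intersected with a large ball. Intersecting $E$ with this ball does not increase $\A(E)$ and changes $f(E)$ arbitrarily little. So convex sets suffice in \eref{dark}, which proves \eref{convex}.

For $b > b_c$ there is a convex maximizer. Indeed, the members of a maximizing sequence meet a fixed ball, and have volume bounded below and surface area bounded above. Their diameters are then bounded, and Blaschke's selection theorem applies.

To identify the core, note that $\A(E \cup E') + \A(E \cap E') \leq \A(E) + \A(E')$. If $E$ is a maximizer at $b$ and $E'$ is a maximizer at $b' < b$, then
\begin{eqnarray*}
\fl b' f(E' \setminus E) \geq \A(E') - \A(E \cap E') \geq \A(E \cup E') - \A(E) \geq b f(E' \setminus E).
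\end{eqnarray*}
Hence $f(E' \setminus E) = 0$. Take $b_c < b_n \uparrow b$ and open convex maximizers $K_n \subset \{ f > 0 \}$ at $b_n$. They increase with $n$ and lie in $\Core$ up to null sets. Their union is convex. It is a maximizer at $b$, because \eref{dark} is continuous in $b$ and $\A$ is continuous along increasing unions. Since $\Core$ is the smallest maximizer, it equals this union up to a null set. The union is bounded because its mean shadow is finite.

Finally, let $f$ be uniform on $\Omega$. Almost every line that meets a bounded set of finite perimeter in positive length crosses its boundary at least twice. Crofton's formula then gives $4 \pi \A(E) \leq \mathrm{Per}(E)$. Together with \eref{convex}, this yields
\begin{eqnarray*}
\frac{4 \pi b_c}{|\Omega|} \leq h(\Omega) \leq \inf_{K \subset \Omega} \frac{|\partial K|}{|K|} = \frac{4 \pi b_c}{|\Omega|}.
\end{eqnarray*}
This proves (i).

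\subsection{Exponential smallness}

\begin{lemma}
\label{lemrank}
Let $K$ be a convex body and $\delta > 0$. There is $c > 0$ such that, for all large $k$, some subspace $H \subset L^2(\sigma)$ of dimension at most $k^2 (\A(K) + \delta)$ satisfies $\mathrm{dist}(\phi_y, H) \leq \rme^{-c k}$ for all $y \in K$.
\end{lemma}

\begin{pf}
Fix a small $\epsilon > 0$. Near a direction $\omega_0$ we use the coordinates $\omega(\xi) = (\omega_0 + \xi)/\sqrt{1 + \xi \cdot \xi}$, with $\xi \in \omega_0^{\perp}$. Cover the sphere by finitely many patches $\omega(B)$, where each $B \subset \omega_0^{\perp}$ is a centered square of side at most $\epsilon$. By Vitali's covering theorem we can arrange that $\sum |B| \leq 4 \pi (1 + \epsilon)$.

Fix a patch and let $B' = (1 + \epsilon) B$. Let $\chi$ be the convolution of $1_{B'}$ with $(k/2\pi) \rme^{-k \xi \cdot \xi/2}$. Then $\chi = 1 - O(\rme^{-c k})$ on $B$, and
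\begin{eqnarray*}
|\chi(\xi + \rmi \zeta)| \leq \exp \left[ k |\zeta|^2/2 - k\, \mathrm{dist}(\xi, B')^2/2 \right].
\end{eqnarray*}
Put $G(\xi) = \chi(\xi) \rme^{\rmi k \omega(\xi) \cdot y}$, and let $y_{\perp}$ be the projection of $y$ on $\omega_0^{\perp}$. The function $\omega(\xi) \cdot y - \xi \cdot y_{\perp}$ has zero gradient at the origin and bounded second derivatives for $|\zeta| \leq 1/2$. For $|\zeta| \leq \epsilon$ its imaginary part is thus at most $C \epsilon (|\xi| + \epsilon)$ in modulus. Shifting the contour by $-\rmi \epsilon (q - y_{\perp})/|q - y_{\perp}|$, we obtain
\begin{eqnarray}
\left| \int G(\xi) \rme^{-\rmi k q \cdot \xi}\, \rmd \xi \right| \leq C \exp[-k \epsilon (|q - y_{\perp}| - C_1 \epsilon)],
\label{fourier}
\end{eqnarray}
where $C_1$ depends only on $K$.

Periodize $G$ with period cell $B'$. On $B$ the result equals $\phi_y + O(\rme^{-c k})$. Its Fourier coefficients are the integrals in \eref{fourier} divided by $|B'|$, with $q$ in a lattice of density $k^2 |B'|/4\pi^2$. At an exponentially small cost we may keep only those $q$ within $2 C_1 \epsilon$ of the shadow of $K$ on $\omega_0^{\perp}$. If this shadow has area $s(\omega_0)$, their number is $k^2 |B'| [s(\omega_0) + O(\epsilon) + o(1)]/4\pi^2$.

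Make the patches disjoint, and let $H$ be spanned by the retained exponentials, each restricted to its patch. Since $s$ is Lipschitz and $\int s\, \rmd \sigma = \pi \A(K)$, summing over the patches gives $\dim H \leq k^2 [\A(K) + O(\epsilon) + o(1)]$.
\end{pf}

Take for $K$ the closure of the convex core. With high probability it contains $N [f(K) + o(1)]$ points. The vectors $v$ supported on these points with $\Phi v \perp H$ form a space of dimension at least $N [\Delta - \delta/b - o(1)]$. On this space, $\langle v, \hat S v \rangle \leq N \rme^{-2 c k} \| v \|^2$. The min-max principle gives (ii).

\section{Exponentially small eigenvalues of spherical clouds}
\label{secexp}

In this section we prove theorem \ref{thexp}. By uniqueness, $m_{\eta}$ is rotation invariant. A nonempty core is therefore a ball, and the formulas for $b_c$ and $\Delta$ follow from theorem \ref{thconvex}. The integrand in \eref{tau} is positive somewhere exactly when $P(a) > \alpha + a^2/b$ for some $a$, that is, when $\alpha < \Delta$.

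It remains to prove \eref{tau}. The idea is to pair the spherical harmonics of low degree with the outermost points, in order of increasing degree and increasing radius.

\subsection{Reduction to a product of eigenvalues}

Fix $\alpha$. Put $a_0 = \sqrt{b(1 - \alpha)}$ and $r(a) = P^{-1}(\alpha + a^2/b)$ for $0 \leq a < a_0$. Define
\begin{eqnarray*}
\psi(a, r) = \int_0^a \ach(s/r)\, \rmd s = \max_{t \geq 0}\, (a t - r \sinh t),
\\
J(\alpha) = \int_0^{a_0} 2 a\, \psi(a, r(a))\, \rmd a = b \int_{\alpha}^{1} \psi \left( \sqrt{b(u - \alpha)}, P^{-1}(u) \right) \rmd u.
\end{eqnarray*}
The last expression shows that $J$ is continuously differentiable, with $J' = -b \tau$. Put $\ell_0 = \lfloor k a_0 \rfloor - 1$ and $n = \ell_0^2 = (1 - \alpha) N + O(k)$, and let
\begin{eqnarray*}
W = -k \sum_{\ell < \ell_0} (2 \ell + 1)\, \psi(\ell/k, r(\ell/k)) = -k^3 [J(\alpha) + o(1)].
\end{eqnarray*}
We will prove that, with high probability,
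\begin{eqnarray}
\frac12 \sum_{i > N - n} \ln \lambda_i = W + o(k^3).
\label{product}
\end{eqnarray}
This suffices. Subtracting \eref{product} at two values $\alpha' < \alpha''$ shows that the mean of $-\ln \lambda_i/2k$ between the two quantiles tends to the mean of $\tau$ on $[\alpha', \alpha'']$. Taking short intervals on either side of $\alpha$ and using the ordering of the $\lambda_i$ gives \eref{tau}.

Let $I$ index the $n$ outermost points. In order of increasing radius, divide them into groups of sizes $2 \ell + 1$, $\ell = 0, \ldots, \ell_0 - 1$. Let $\ell_j$ be the group of $j \in I$. The tails of $f$ are exponential, so $r(\ell_0/k) \leq C \ln k$. With high probability,
\begin{eqnarray}
\max_j |y_j| \leq C \ln k,
\qquad
\sum_{j \in I} \big|\, |y_j| - r(\ell_j/k) \big| \leq k^{4/3}.
\label{radii}
\end{eqnarray}
To see the second bound, let $i$ be the rank of $|y_j|$ among all radii. By the Dvoretzky-Kiefer-Wolfowitz inequality, both $P(|y_j|)$ and $P(r(\ell_j/k))$ are within $C k^{-1} \ln k$ of $i/N$, for all $j \in I$. A given radius thus lies between $|y_j|$ and $r(\ell_j/k)$ for at most $C k \ln k$ indices $j$. Integrating over $[0, C \ln k]$ gives the bound. We assume \eref{radii} from now on.

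\subsection{Upper bound}

Let $\Pi_{\ell}$ project on the spherical harmonics of degree $\ell$. For $z \in \mathbb{C}^3$ and $t \geq 0$,
\begin{eqnarray}
\fl \| \Pi_{\ell} \phi_z \| \leq \sqrt{2 \ell + 1}\, \exp \left( -\ell t + k |\mathrm{Re}\, z| \sinh t + k |\mathrm{Im}\, z| \cosh t \right).
\label{harmonic}
\end{eqnarray}
Indeed, let $Y$ be the normalized multiple of $(\omega_1 + \rmi \omega_2)^{\ell}$. Shifting the azimuthal angle by $-\rmi t$ bounds $|\langle Y, \phi_z \rangle|$ by the exponential in \eref{harmonic}. The same holds for every rotation of $Y$. The mean of $|\langle Y, \phi_z \rangle|^2$ over these rotations is $\| \Pi_{\ell} \phi_z \|^2/(2 \ell + 1)$.

We now separate the dependence on $\ell$ from the dependence on $z$. Let $\psi_*$ be defined like $\psi$, with the maximum restricted to $t \leq \ach(a_0/r(0))$. It equals $\psi$ for $a \leq a_0$ and $r \geq r(0)$, and it is Lipschitz in $r$. Put
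\begin{eqnarray*}
v(a) = \int_0^{\min(a, a_0)} \ach \frac{s}{r(s)}\, \rmd s,
\qquad
w(r) = \sup_{a \geq 0}\, [v(a) - \psi_*(a, r)].
\end{eqnarray*}
Both functions are bounded, nondecreasing and Lipschitz. Since $r(\cdot)$ increases, the derivative of $v(s) - \psi_*(s, r(a))$ is nonnegative for $s < a$ and nonpositive for $s > a$. Hence $w(r(a)) - v(a) = -\psi(a, r(a))$. With \eref{radii} this gives
\begin{eqnarray}
k \sum_{j \in I} w(|y_j|) - k \sum_{\ell < \ell_0} (2 \ell + 1) v(\ell/k) = W + O(k^{7/3}).
\label{dual}
\end{eqnarray}
Optimizing $t$ in \eref{harmonic} gives, for all $\ell$ and $z$,
\begin{eqnarray}
\| \Pi_{\ell} \phi_z \| \leq \sqrt{2 \ell + 1}\, \exp \left\{ k \left[ w(|\mathrm{Re}\, z|) - v(\ell/k) + C |\mathrm{Im}\, z| \right] \right\}.
\label{split}
\end{eqnarray}

Write $\Phi = D_2 \Phi' D_1$, where $D_1 = \mathrm{diag}(\rme^{k w(|y_j|)})$ and $D_2 = \sum_{\ell} \rme^{-k v(\ell/k)} \Pi_{\ell}$. Then $\| \Phi' \| \leq k^C$. This follows from \eref{split} for $\ell \leq k^2$, and from \eref{harmonic} with $t = 1$ for $\ell > k^2$. The product of the $n$ largest singular values is submultiplicative. For $D_1$ these values come from $j \in I$, and for $D_2$ from $\ell < \ell_0$. So \eref{dual} gives the upper bound in \eref{product}.

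\subsection{Lower bound}

Let $V(z) \in \mathbb{C}^n$ be the projection of $\phi_z$ on the degrees $\ell < \ell_0$. For real $y$, its components in a real orthonormal basis of spherical harmonics are $\rmi^{\ell} j_{\ell}(k |y|) Y_{\ell m}(y/|y|)$, where $j_{\ell}$ is the spherical Bessel function. For $\mathbf{z} = (z_j)_{j \in I}$ put
\begin{eqnarray*}
F(\mathbf{z}) = \det [V(z_j)]_{j \in I}.
\end{eqnarray*}
This function is entire, and $|F|$ is invariant under a common rotation of the points. At the sample $\mathbf{y} = (y_j)_{j \in I}$ it is a minor of $\Phi$, so $\ln |F(\mathbf{y})|$ is a lower bound for the left-hand side of \eref{product}. Hadamard's inequality, \eref{dual} and \eref{split} give
\begin{eqnarray}
\ln |F(\mathbf{z})| \leq W + C k^{7/3} + C k \sum_{j \in I} |z_j - y_j|.
\label{complex}
\end{eqnarray}

We must exclude cancellations in $F(\mathbf{y})$. We will find one configuration near the sample where $F$ is large, and then use analyticity. Three known results are needed.

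\begin{itemize}
\item
{\it Bessel functions.} The uniform asymptotics of \cite{olver74} imply the following. For $\ell \geq 0$ and $x \geq 1$ there is $x' \in [x, x + C (1 + \ell)^{1/3}]$ with $|j_{\ell}(x')| \geq c (x + \ell)^{-1} \rme^{-\psi(\ell + 1/2, x)}$.

\item
{\it Gurvits's inequality} \cite{gurvits08}. Let $T_1, \ldots, T_n$ be nonnegative definite $n \times n$ matrices. Suppose that $\det \sum_j s_j T_j \geq \gamma \prod_j s_j$ for all positive $s_j$. Then the coefficient of $\prod_j s_j$ in this determinant is at least $\gamma\, n!/n^n$.

\item
{\it Cartan's estimate} \cite{levin96}. Let $G$ be holomorphic for $|t| \leq 6$, with $\ln |G| \leq W + D$ there and $\ln |G(0)| \geq W - D$. For $0 < h < 1/2$ we have $\ln |G(t)| \geq W - C D \ln(1/h)$ on $[0, 1]$, outside a set of length $h$.
\end{itemize}

\medskip
\noindent
{\it Step 1: a large determinant with the right radii.}
The function $\psi$ is homogeneous of degree one. So we can choose radii $r_{\ell} = r(\ell/k) + O(k^{-2/3})$ with
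\begin{eqnarray*}
\ln |j_{\ell}(k r_{\ell})| \geq -k \psi(\ell/k, r(\ell/k)) - C \ln k.
\end{eqnarray*}
Place each point $j \in I$ independently and uniformly on the sphere of radius $r_{\ell_j}$. By orthogonality of the $Y_{\ell m}$, the mean of $|F|^2$ is the permanent of the matrix with entries $j_{\ell}(k r_{\ell_j})^2$, indexed by $j$ and $(\ell, m)$. This permanent is at least $\prod_{\ell} j_{\ell}(k r_{\ell})^{2(2 \ell + 1)}$. Hence there is a configuration $y_j^* = r_{\ell_j} \omega_j$, with unit vectors $\omega_j$, such that
\begin{eqnarray*}
\ln |F(\mathbf{y}^*)| \geq W - C n \ln k.
\end{eqnarray*}

\medskip
\noindent
{\it Step 2: adjusting the directions.}
For each $\ell$, divide the unit sphere into $2 \ell + 1$ cells of equal area and diameter $O((1 + \ell)^{-1/2})$. Given the radii, the directions of the sample points are independent and uniform. The empirical measure of $p$ uniform directions is at mean transport distance $O(p^{-1/4})$ from $\sigma$, as one sees by comparing counts in about $\sqrt{p}$ regions of diameter $O(p^{-1/4})$. We can therefore match the points of group $\ell$ bijectively with its cells, at mean total angular distance $O((1 + \ell)^{3/4})$.

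Let $\nu_j$ be the uniform probability measure on the cell matched with $j$, dilated to radius $r_{\ell_j}$. Summing over $\ell$ and using \eref{radii} and Markov's inequality, we find that with high probability
\begin{eqnarray}
\sum_{j \in I} \sup \{ |x - y_j| : x \in \mathrm{supp}\, \nu_j \} \leq k^{9/5}.
\label{near}
\end{eqnarray}

Put $T_j = \int V V^* \rmd \nu_j$. Given positive numbers $s_j$, let $Z_{\ell}$ be the function on the unit sphere equal to $s_j$ on the cell matched with $j$, for each $j$ in group $\ell$. If $R$ is a uniformly random rotation, then
\begin{eqnarray*}
\sum_j s_j T_j = \Ex_R \sum_j Z_{\ell_j}(R \omega_j)\, V(R y_j^*) V(R y_j^*)^*.
\end{eqnarray*}
The matrix under the expectation has determinant $|F(\mathbf{y}^*)|^2 \prod_j Z_{\ell_j}(R \omega_j)$. Since $\ln \det$ is concave and the cells of each group have equal area,
\begin{eqnarray*}
\ln \det \sum_j s_j T_j \geq \ln |F(\mathbf{y}^*)|^2 + \sum_j \ln s_j.
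\end{eqnarray*}
By multilinearity, the coefficient of $\prod_j s_j$ in $\det \sum_j s_j T_j$ is $\int |F|^2 \prod_j \rmd \nu_j$. Gurvits's inequality bounds this integral below by $\rme^{-n} |F(\mathbf{y}^*)|^2$. With \eref{near}, we obtain a real configuration $\mathbf{y}'$ such that
\begin{eqnarray}
\ln |F(\mathbf{y}')| \geq W - C n \ln k,
\qquad
\sum_{j \in I} |y_j' - y_j| \leq k^{9/5}.
\label{good}
\end{eqnarray}

\medskip
\noindent
{\it Step 3: returning to the sample.}
We now use Cartan's estimate, much as it is used for determinants in localization theory \cite{goldstein08}. By \eref{complex} and \eref{good}, it applies to $G(t) = F(\mathbf{y}' + t (\mathbf{y} - \mathbf{y}'))$ with $D = C k^{14/5}$. Take $h = k^{-10}$ and a non-exceptional $t \in [1 - 2h, 1]$. This gives a point $\mathbf{y}''$ inside the cube $\mathbf{y} + [-k^{-3}, k^{-3}]^{3n}$ with
\begin{eqnarray*}
\ln |F(\mathbf{y}'')| \geq W - C k^{14/5} \ln k.
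\end{eqnarray*}
Apply the estimate again, with $h = k^{-3}$, on every segment from $\mathbf{y}''$ to the boundary of the cube. Under the uniform measure on the cube, the parameter along such a segment has density $3 n t^{3n - 1} \leq 3 n$. Hence
\begin{eqnarray*}
\ln |F| \geq W - C k^{14/5} \ln^2 k
\end{eqnarray*}
on the cube, outside a fraction $3 n k^{-3} = O(k^{-1})$ of its volume.

So the lower bound in \eref{product} holds with high probability after each of the $N$ points is displaced by an independent uniform vector in $[-k^{-3}, k^{-3}]^3$. A log-concave density has bounded variation, so $\| f(\cdot + x) - f \|_1 \leq C |x|$. The displacement therefore changes the joint law of the points by $O(N k^{-3}) = O(k^{-1})$ in total variation. The lower bound holds for the original sample as well, and theorem \ref{thexp} is proved.

\section{Applications}
\label{appl}

\subsection{The ball, the cube and the Gaussian cloud}

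For a uniform ball of radius $L$ we have $P(r) = \min(r^3, 1)$, so $b_c = 1$ and $\Delta = (1 - 1/b)^{+}$. Above the threshold the core is the whole ball.

For a cube of side $L$ we have $b_c = h/4\pi$, where $h$ is the Cheeger constant of the unit cube. The isoperimetric inequality gives $h \geq (36 \pi)^{1/3} > 4.83$. Rounding the edges and corners with radius $1/4$ gives $h < 5.40$. In terms of $\beta = 2.8 b$,
\begin{eqnarray*}
1.07 < \beta_c < 1.21.
\end{eqnarray*}
The failure of the Marchenko-Pastur approximation near $\beta = 1$, reported in \cite{skipetrov11}, thus occurs close to a true transition. Since $h < 6$, dark modes appear before $N$ reaches the number of channels of the whole cube.

For an isotropic Gaussian cloud with standard deviation $L$ in each coordinate,
\begin{eqnarray}
b_c = \min_{r > 0} \frac{r^2}{\mathrm{erf}(r/\sqrt{2}) - \sqrt{2/\pi}\, r\, \rme^{-r^2/2}} \simeq 4.673.
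\end{eqnarray}
This agrees with the numerical estimate $b_c \approx 4.7$ of \cite{viggiano24}. Theorem \ref{thtrans} also proves the observation made there that the gap closes at the same value of $b$ at which condensation begins. The minimum is attained at $r \simeq 1.37$, so the core already holds about $40\%$ of the atoms when it appears, although $\Delta$ grows continuously from zero.

\subsection{Polarized dipoles}

For two-level atoms with a common unit dipole vector $\mathbf{d}$ coupled to the electromagnetic field, the matrix of emission rates is
\begin{eqnarray*}
S^{\mathrm{dip}}_{ij} = \int \rme^{\rmi k \omega \cdot (y_j - y_i)} D(\omega)\, \rmd \sigma,
\qquad
D(\omega) = \frac32 \left( 1 - |\omega \cdot \mathbf{d}|^2 \right).
\end{eqnarray*}
Let $\hat S_{\epsilon}$ be the same matrix with $D$ replaced by the indicator of $\{ D < \epsilon \}$. Then
\begin{eqnarray*}
\epsilon (\hat S - \hat S_{\epsilon}) \leq \hat S^{\mathrm{dip}} \leq \frac32 \hat S.
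\end{eqnarray*}
The matrix $\hat S_{\epsilon}$ is nonnegative, and its trace divided by $N$ is $\sigma \{ D < \epsilon \}$, which tends to zero with $\epsilon$. By Weyl's inequalities, the $\alpha$-quantile of the spectrum of $\hat S^{\mathrm{dip}}$ tends to zero for $\alpha < \Delta$ and stays bounded away from zero for $\alpha > \Delta$. The dark fraction, and hence the threshold for condensation, is the same as in the scalar model.

\subsection{Reconstruction of waves from random samples}

Consider a Gaussian monochromatic wave with covariance $\sin(k |x - y|)/k |x - y|$. Suppose it is measured at the points $y_j$ with independent Gaussian noise of variance $\eta$. The mean square error in predicting the wave at $y_N$ from the other measurements is the quantity $u(y_N)$ in \eref{cavity}. By \eref{entry}, it differs from $1/m_{\eta}(y_N) - \eta$ by an amount that tends to zero in probability.

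For $b < b_c$, this limiting error stays bounded away from zero throughout the cloud as $\eta \downarrow 0$. For $b > b_c$, it is at most $\eta/\mu_y(\{0\})$ at a point $y$ of the core. The transition is therefore also the threshold at which random samples begin to determine the wave.

\section{Conclusion}
\label{concl}

For independent points with a density obeying \eref{decay}, and at fixed $b = N/(k_0 L)^2$, the limiting spectrum of the sinc matrix is described by the single equation \eref{dyson}. It has a sharp transition, and the fraction of dark modes equals the largest excess of atoms over radiation channels in any part of the cloud, divided by $N$. For log-concave clouds that part is convex and the dark rates are exponentially small. For spherically symmetric log-concave clouds their exponents are given by \eref{tau}.

We have not determined the exponents for non-spherical clouds, nor the precise size of the single smallest eigenvalue. Our results concern the emission rates defined by $\hat S$. They make no statement about the complex eigenvalues of the full Green's matrix, whose real part couples dark modes to bright ones.

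\end{document}
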